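# Quadratic growth for almost all targets in the optimal control of an irreversible phase-field fracture step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study boundary control of one time-step of a planar phase-field fracture model. Irreversibility is either imposed as a variational inequality or penalized around the damaged zone. We assume a large viscosity parameter and a previous phase-field that is in equilibrium near the boundary. The targets for displacement and phase-field are both shifted by a random Fourier series of arbitrarily small amplitude and any prescribed finite smoothness. We prove that, almost surely, there are only finitely many local minimizers, and each of them satisfies a quadratic growth condition in $L^2$. Their expected number is bounded, and quadratic growth with constant $\sigma$ holds on the whole admissible set with probability at least $1-C\sigma$. Both bounds are independent of the penalization parameter and hold for the variational inequality. No hypothesis on the contact set, the multipliers, or a second derivative is needed. Almost surely, every local minimizer of the unpenalized problem is a limit of penalized ones that satisfy second order sufficient conditions with a common constant.

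## 1. Introduction

This paper is concerned with second order properties of a fracture control problem that persist when the irreversibility of the crack is enforced exactly. For a boundary force $q$ and a state $\mathbf u=(u,\varphi)$, we consider

$$
(\mathrm P^\gamma_\theta)\qquad \min_{q\in Q_{\rm ad}}\ \frac12\|u-u_d\|^2+\frac\beta2\|\varphi-\varphi_d\|^2+\frac\alpha2\|q\|_\Gamma^2-(\theta,\mathbf u)
$$

$$
(\mathrm{EL}^\gamma)\qquad\text{subject to}\quad A(\mathbf u)+\lambda=Bq .
$$

Here $u$ is the displacement, and the phase-field $\varphi$ ranges from $1$ in sound material to $0$ in broken material. The operator $A$ describes one viscous time-step of the Ambrosio–Tortorelli model of brittle fracture [2, 3]. A crack may not heal, so $\varphi$ has to stay below its previous value $\varphi^-$. For $\gamma<\infty$, the term $\lambda$ is a cubic penalty for this constraint with weight $\gamma$. For $\gamma=\infty$, it is the Lagrange multiplier, and $(\mathrm P^\infty_\theta)$ is a mathematical program with complementarity constraints (MPCC). The function $\theta=(\theta^u,\theta^\varphi)$ is a perturbation. If $\beta>0$, it just moves the targets to $u_d+\theta^u$ and $\varphi_d+\theta^\varphi/\beta$.

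The penalized problem with $\beta=0$ and $\theta=0$ goes back to Neitzel, Wick, and Wollner [16, 17]. The limit $\gamma\to\infty$ in its first order system is studied in [10], and tracking of the phase-field is used in [14]. Our starting point is the work of Hehl and Neitzel [11]. They show for fixed $\gamma$ that a second order sufficient condition (SSC) implies quadratic growth in $L^2(\Gamma)$. This leaves open whether the SSC is satisfied and whether anything remains of the conclusion as $\gamma\to\infty$. Their estimates depend on $\gamma$, and they point to the nonsmoothness of the control-to-state operator as the difficulty for MPCCs.

For the control of the obstacle problem, sufficient conditions are due to Kunisch and D. Wachsmuth [15], Ahmad Ali, Deckelnick, and Hinze [1], and Christof and G. Wachsmuth [6]. These are criteria for a given stationary point, and they involve sign or size conditions on its multipliers. In finite dimensions, second order conditions are known to hold for generic data, see [20] for nonlinear programs, [13] for MPCCs, and [7] for semialgebraic problems. In infinite dimensions, Stegall's principle [21] gives generic uniqueness of minimizers, but no rate of growth. Quadratic growth can in fact fail almost surely for a very compact perturbation of a Tikhonov term, see Remark 4.7. We know of no earlier result on generic quadratic growth, or on the finiteness of the set of local minimizers, for a nonconvex control problem governed by an elliptic variational inequality.

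We prove both properties for the fracture model. As in [11], we treat one time-step in two dimensions with large viscosity. We also assume that $\varphi^-$ is in equilibrium near $\partial\Omega$, and we let the penalty act only around the region where it is not. Lemma 3.2 relates this to the penalty of [11]. For bounded targets and the random series $\theta$ in (2.4), we obtain a constant $C$ such that the following holds for every $\gamma\in(0,\infty]$.

- With probability at least $1-C\sigma$, the cost grows like $\sigma\|q-\bar q\|_\Gamma^2$ on all of $Q_{\rm ad}$ away from a unique global minimizer $\bar q$.
- Almost surely, every local minimizer satisfies a quadratic growth condition.
- The expected number of local minimizers is at most $C$.

The proof has two parts. First, we show that the only term in the Taylor remainder that depends badly on $\gamma$ is dominated by the remainder of a convex function of the state, whose gradient is uniformly smooth. Convexity of the scalar obstacle map is classical and is also used in [6]. The coupled system has no maximum principle, and we need a pointwise bound for the adjoint strain to recover one. Second, we slide this convex function under the cost and compare volumes. This is an infinite-dimensional version of the Alexandrov–Bakelman–Pucci argument in the form used by Cabré [4] and Savin [19].

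Section 2 contains the assumptions. In Section 3 we derive estimates that are uniform in $\gamma$, the central one being Proposition 3.6. The main results are Theorems 4.4, 4.5, and 4.6 in Section 4.

## 2. Problem Formulation, Standing Assumptions, and Notation

Let $\Omega\subset\mathbb R^2$ be a bounded polygonal Lipschitz domain. Its boundary is split into two nonempty finite unions of segments, $\Gamma$ and $\Gamma_D$, such that $\Omega\cup\Gamma$ is regular in the sense of Gröger [9]. We set $Q=L^2(\Gamma;\mathbb R^2)$ and

$$
Q_{\rm ad}=\{q\in Q:\ q_a\le q\le q_b\ \text{a.e. on }\Gamma\},
$$

with bounded $q_a<q_b$ and inequalities understood componentwise. With the weak topology, $Q_{\rm ad}$ is a compact metrizable space. We fix $\alpha>0$, $\beta\ge0$, and targets $u_d,\varphi_d$ of class $L^\infty$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$, and add the index $\Gamma$ for those of $Q$. Other Lebesgue and Sobolev norms are denoted by $\|\cdot\|_s$ and $\|\cdot\|_{1,p}$. The index $D$ on a Sobolev space indicates zero traces on $\Gamma_D$.

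Let $\varepsilon>0$ and $0<\kappa<1$. Let $\mathbb C$ be a constant, symmetric, positive definite elasticity tensor, and let $e(u)$ be the symmetric gradient. We put

$$
g(\varphi)=(1-\kappa)\varphi^2+\kappa,\qquad W(u)=(1-\kappa)\,\mathbb Ce(u):e(u).
$$

By [12, Section 1], there is $p\in(2,4)$ with the following property. For every measurable $g_0$ with $\kappa\le g_0\le1$,

$$
-\operatorname{div}(g_0\mathbb Ce(\cdot)):W^{1,p}_D\to W_D^{-1,p}:=(W_D^{1,p'})^*\ \text{ is invertible,}\tag{2.1}
$$

and the norm of the inverse is bounded independently of $g_0$. Since $p<4$, the space $Q$ embeds compactly into $W_D^{-1,p}$. We set

$$
s=p/2,\qquad V=H^1_D(\Omega;\mathbb R^2)\times H^1(\Omega),\qquad X=W_D^{1,p}(\Omega;\mathbb R^2)\times L^\infty(\Omega).
$$

For $\eta\ge0$, let $c_\eta=\eta+1/\varepsilon$, and let $S_\eta=(-\varepsilon\Delta+c_\eta)^{-1}$ with Neumann conditions. By [9], $S_0$ maps $L^s$ boundedly into $C^\nu(\overline\Omega)$ for some $\nu\in(0,1)$. Moreover, $c_\eta\|S_\eta k\|_s\le\|k\|_s$ and $S_\eta k=S_0(k-\eta S_\eta k)$. Together with interpolation, this gives

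$$
\|S_\eta k\|_{C^\nu}\le C\|k\|_s,\qquad\|S_\eta k\|_\infty\le\delta_\eta\|k\|_s,\tag{2.2}
$$

where $C$ is independent of $\eta$ and $\delta_\eta\to0$ as $\eta\to\infty$. We use the interior Schauder and $L^p$ estimates for elliptic systems [8] without further reference.

**Assumption 2.1** (Previous phase-field). We have $0\le\varphi^-\le1$ and $\varphi^-=1-S_0\xi$, where $\xi\in L^\infty(\Omega)$ has compact support in $\Omega$.

Thus $\varphi^-$ solves the unloaded phase-field equation near $\partial\Omega$. An example is any $\varphi^-\in W^{2,\infty}(\Omega;[0,1])$ that equals one near $\partial\Omega$. We fix smooth open sets with

$$
\operatorname{supp}\xi\subset D\Subset D_1\Subset\Omega .
$$

For $\mathbf u\in V\cap X$ and $\mathbf v=(v^u,v^\varphi)\in V$, we define $\langle Bq,\mathbf v\rangle=(q,v^u)_\Gamma$ and

$$
\begin{aligned}
\langle A(\mathbf u),\mathbf v\rangle={}&(g(\varphi)\mathbb Ce(u),e(v^u))+\varepsilon(\nabla\varphi,\nabla v^\varphi)-\tfrac1\varepsilon(1-\varphi,v^\varphi)\\
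&+\eta(\varphi-\varphi^-,v^\varphi)+(\varphi W(u),v^\varphi).
\end{aligned}
$$

A solution of $(\mathrm{EL}^\gamma)$ is a pair $\mathbf u\in V\cap X$ with $0\le\varphi\le1$ that satisfies the equation in $V^*$. The term $\lambda$ acts on $v^\varphi$ and is determined by

$$
\begin{cases}
\lambda=\gamma1_D[(\varphi-\varphi^-)^+]^3&\text{if }\gamma<\infty,\\
\varphi\le\varphi^-,\quad\langle\lambda,v-\varphi\rangle\le0\ \text{ for all }v\in H^1(\Omega),\ v\le\varphi^-&\text{if }\gamma=\infty.
\end{cases}\tag{2.3}
$$

For $\gamma=\infty$, the constraint is imposed on all of $\Omega$.

**Assumption 2.2** (Viscosity). We have $\eta\ge\eta_0$, where $\eta_0$ is the finite threshold that results from the proofs in Section 3.

This threshold depends only on $\Omega,\Gamma,D,D_1,\mathbb C,\kappa,\varepsilon$ and on bounds for $\|\xi\|_\infty$ and $Q_{\rm ad}$. In particular, it is independent of $\gamma$ and of the cost. Both assumptions are in force from now on.

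It remains to describe $\theta$. Choose an open square containing $\overline\Omega$, and extend functions on $\Omega$ by zero. Let $(\mathbf e_j)_{j\ge1}$ be the real trigonometric orthonormal basis of $\mathbb R^3$-valued functions on this square, ordered by increasing frequency. Fix any $a>0$ and $r>1$, and let

$$
\theta=\sum_{j\ge1}\theta_j\mathbf e_j,\qquad\theta_j\ \text{independent and uniform on }[-a_j,a_j],\qquad a_j=aj^{-r}.\tag{2.4}
$$

Then $\|\theta\|_{C^k}\le C_ka$ whenever $r>1+k/2$. We identify $\theta$ with a point of the compact cube $\Theta=\prod_j[-a_j,a_j]$ and denote its law by $\mathbb P$. We also use the weak norm

$$
|\mathbf v|_*^2=\sum_{j\ge1}j^{-r-2}(\mathbf v,\mathbf e_j)^2,
$$

which is equivalent to the periodic $H^{-r-2}$ norm.

Constants $c,C>0$ never depend on $\gamma$, on the controls in $Q_{\rm ad}$, or on $\theta\in\Theta$. Unless stated otherwise, they may depend on all other data, including $\eta$, $a$, and $r$.

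## 3. The Control-to-State Operator and the Objective Functional

We begin with the solvability of the state equation.

**Lemma 3.1.** *For all $\gamma\in(0,\infty]$ and $q\in Q_{\rm ad}$, equation $(\mathrm{EL}^\gamma)$ has a unique solution $\mathbf u=G_\gamma(q)$, and*

$$
\|G_\gamma(q)-G_\gamma(\bar q)\|_X\le C\|q-\bar q\|_{-1,p},\qquad\|G_\gamma(q)-G_\infty(q)\|_X\le C\gamma^{-1/3}.\tag{3.1}
$$

*Uniformly in $q$, $\gamma$, and $\eta$, the displacement is bounded in $W^{1,p}(\Omega)$ and $C^{1,\nu}_{\rm loc}(\Omega)$, and the phase-field is bounded in $C^\nu(\overline\Omega)$. On compact subsets of $\Omega\setminus\overline D$, all derivatives of $\mathbf u$ are bounded uniformly in $q$ and $\gamma$.*

*Proof.* (1) For $0\le W\in L^s$, let $\varphi=\Phi_\gamma(W)$ be the unique solution of the strongly monotone scalar problem

$$
(-\varepsilon\Delta+c_\eta)(\varphi-\varphi^-)+\varphi W+\lambda=\xi,\tag{3.2}
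$$

with Neumann conditions and $\lambda$ as in (2.3). For $W=W(u)$, this is the second component of $(\mathrm{EL}^\gamma)$.

Let $\gamma<\infty$. The maximum principle gives $0\le\varphi\le1$. Put $\tau_\gamma=(\|\xi\|_\infty/\gamma)^{1/3}$. We have $\lambda\ge\xi$ wherever $\varphi-\varphi^->\tau_\gamma$. Testing with $(\varphi-\varphi^--\tau_\gamma)^+$ therefore yields

$$
\varphi\le\varphi^-+\tau_\gamma,\qquad0\le\lambda\le\|\xi\|_\infty .
$$

By (2.2), along a sequence $\gamma\to\infty$, the functions $\varphi$ converge uniformly and the multipliers converge weakly-* in $L^\infty$. The limit solves (3.2) for $\gamma=\infty$. Hence the same bounds hold in that case, with $\tau_\infty=0$, and $\lambda=0$ on $\{\varphi<\varphi^-\}$.

(2) Let $\varphi_1=\Phi_\gamma(W_1)$ and $\varphi_2=\Phi_{\gamma'}(W_2)$. Put $\tau=0$ if $\gamma'=\gamma$, and $\tau=\tau_\gamma$ if $\gamma'=\infty$. In both cases, $\lambda_1\ge\lambda_2$ on $\{\varphi_1>\varphi_2+\tau\}$, and the same holds with the indices exchanged. We test the difference of the equations with $(\pm(\varphi_1-\varphi_2)-S_\eta|W_1-W_2|-\tau)^+$ and obtain

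$$
|\varphi_1-\varphi_2|\le S_\eta|W_1-W_2|+\tau\le\delta_\eta\|W_1-W_2\|_s+\tau.\tag{3.3}
$$

(3) For measurable $0\le\varphi\le1$, let $u(\varphi,q)$ solve the first component of $(\mathrm{EL}^\gamma)$. By (2.1), it is bounded in $W^{1,p}$ and depends Lipschitz continuously on $(\varphi,q)\in L^\infty\times W_D^{-1,p}$. By (3.3), the map $\varphi\mapsto\Phi_\gamma(W(u(\varphi,q)))$ has Lipschitz constant $C\delta_\eta$ in $L^\infty$, with $C$ independent of $\eta$. For large $\eta$, this is at most $1/2$. The contraction principle and (3.3) give existence, uniqueness, and (3.1).

Finally, $\varphi=\varphi^-+S_\eta(\xi-\varphi W(u)-\lambda)$ is bounded in $C^\nu$ by (2.2), and Schauder estimates bound $u$ in $C^{1,\nu}_{\rm loc}$. In $\Omega\setminus\overline D$ we have $\lambda=\xi=0$, so these estimates can be iterated there. ∎

By (3.1), $G_\gamma$ is continuous from the weak topology of $Q_{\rm ad}$ into $X$. It is also injective, since the state determines $Bq$. We denote the reduced functional of $(\mathrm P^\gamma_\theta)$ by $f_{\gamma,\theta}$. It is weakly lower semicontinuous, and

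$$
\sup_{Q_{\rm ad}}|f_{\gamma,\theta}-f_{\infty,\theta}|\le C\gamma^{-1/3}.\tag{3.4}
$$

In [11], the penalty acts on all of $\Omega$. The next lemma serves only to compare the two versions.

**Lemma 3.2.** *Suppose that $0\notin Q_{\rm ad}$ and that $\Omega\setminus\operatorname{supp}\xi$ is connected. Then, for all large $\gamma$ and all $q\in Q_{\rm ad}$, we have $\varphi<\varphi^-$ on $\overline\Omega\setminus D$. Hence $G_\gamma(q)$ also solves the equation without the factor $1_D$.*

*Proof.* Let $\gamma=\infty$. Outside $\operatorname{supp}\xi$, the function $v=\varphi^--\varphi\ge0$ satisfies $(-\varepsilon\Delta+c_\eta)v=\varphi W(u)+\lambda\ge0$. Suppose that $v$ vanishes at a point of $\overline\Omega\setminus\operatorname{supp}\xi$. By the strong maximum principle, it then vanishes on the whole of this set. At a boundary point, we apply that principle after bi-Lipschitz flattening and even reflection.

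It follows that $\varphi^-W(u)=0$ outside $\operatorname{supp}\xi$. There we have $\varphi^->0$, because $\varepsilon^2\Delta\varphi^-=\varphi^--1$. Thus $e(u)=0$ near $\partial\Omega$, which forces $q=0$, a contradiction. By compactness, $v\ge c$ on $\overline\Omega\setminus D$ for all $q\in Q_{\rm ad}$. The claim now follows from (3.1). ∎

For the rest of this section, $\gamma$ is finite. For $q,\bar q\in Q_{\rm ad}$ we write

$$
\mathbf u=G_\gamma(q),\qquad\bar{\mathbf u}=G_\gamma(\bar q),\qquad\mathbf d=(d^u,d^\varphi)=\mathbf u-\bar{\mathbf u},\qquad h=q-\bar q.
$$

### 3.1. Estimates in the Weak Norm

With $Nv=g'(\bar\varphi)\mathbb Ce(\bar u):e(v)$, the derivative of $A$ is the symmetric form

$$
\begin{aligned}
\langle A'(\bar{\mathbf u})\mathbf z,\mathbf v\rangle={}&(g(\bar\varphi)\mathbb Ce(z^u),e(v^u))+(Nv^u,z^\varphi)+(Nz^u,v^\varphi)\\
&+\varepsilon(\nabla z^\varphi,\nabla v^\varphi)+((c_\eta+W(\bar u))z^\varphi,v^\varphi).
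\end{aligned}
$$

Let $1/p_1+1/p=1/2$. Then $|(Nv^u,v^\varphi)|\le C\|v^u\|_{1,2}\|v^\varphi\|_{p_1}$ with $C$ independent of $\eta$. Also, $\|v^\varphi\|_{p_1}\le\delta\|\nabla v^\varphi\|+C_\delta\|v^\varphi\|$ for every $\delta>0$. As in [11, Lemma 3.2], Korn's inequality gives for large $\eta$

$$
\langle A'(\bar{\mathbf u})\mathbf v,\mathbf v\rangle\ge c\|\mathbf v\|_V^2.\tag{3.5}
$$

The same argument applies at convex combinations of states.

**Lemma 3.3.** *For every $\delta>0$, we have*

$$
\|\mathbf d\|_V^2\le\delta\|h\|_\Gamma^2+C_\delta|\mathbf d|_*^2,\qquad\|\mathbf d\|_{H^1(D_1)}\le C|\mathbf d|_*.\tag{3.6}
$$

*Proof.* The operator $\bar A=\int_0^1A'(\bar{\mathbf u}+t\mathbf d)\,dt$ satisfies (3.5). Moreover, $\bar A\mathbf d+\lambda-\bar\lambda=Bh$, and $(\lambda-\bar\lambda)d^\varphi\ge0$ pointwise.

Testing with $\mathbf d$ gives $c\|\mathbf d\|_V^2\le\|h\|_\Gamma\|d^u\|_\Gamma$. The trace operator is compact, so Ehrling's lemma gives $\|d^u\|_\Gamma\le\delta'\|\mathbf d\|_V+C_{\delta'}|\mathbf d|_*$ for every $\delta'>0$. The first estimate follows from Young's inequality.

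Next, choose $\zeta\in C_c^\infty(\Omega)$ equal to one near $\overline D_1$, and a neighborhood $\omega\Subset\Omega\setminus\overline D$ of $\operatorname{supp}\nabla\zeta$. Testing with $\zeta^2\mathbf d$ gives $\langle\bar A\mathbf d,\zeta^2\mathbf d\rangle\le0$. This quantity differs from $\langle\bar A(\zeta\mathbf d),\zeta\mathbf d\rangle$ only by terms that contain $\nabla\zeta$. Hence

$$
\|\zeta\mathbf d\|_V\le C\|\mathbf d\|_{H^1(\omega)}.
$$

In $\Omega\setminus\overline D$, the equation $\bar A\mathbf d=0$ is a uniformly elliptic system. By Lemma 3.1, all derivatives of its coefficients are locally uniformly bounded. For such systems, the $H^1$ norm of a solution on $\omega$ is bounded by any negative Sobolev norm on a larger set [23, Chapter 5, Section 11]. Thus $\|\mathbf d\|_{H^1(\omega)}\le C|\mathbf d|_*$. ∎

### 3.2. The Adjoint Equation

The derivative of the penalty is $m=3\gamma1_D[(\bar\varphi-\varphi^-)^+]^2$. We set

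$$
\mathcal L\mathbf z=A'(\bar{\mathbf u})\mathbf z+(0,mz^\varphi),\qquad\mathcal H=-\varepsilon\Delta+c_\eta+W(\bar u)+m,
$$

where $\mathcal H$ carries Neumann conditions. Our estimates will use only the sign and the support of $m$. By the maximum principle, $\mathcal H^{-1}$ preserves positivity, and

$$
|\mathcal H^{-1}k|\le S_\eta|k|\le\delta_\eta\|k\|_s.\tag{3.7}
$$

For $v\in L^\infty$, define $Uv\in W^{1,p}_D$ by

$$
(g(\bar\varphi)\mathbb Ce(Uv),e(v^u))=-(Nv^u,v)\qquad\text{for all }v^u\in H^1_D.
$$

By (2.1), $\|Uv\|_{1,p}\le C\|v\|_\infty$. Put $T=NU\mathcal H^{-1}$. Then

$$
\mathcal L(U\mathcal H^{-1}k,\mathcal H^{-1}k)=(0,k+Tk).\tag{3.8}
$$

We have no uniform modulus of continuity for $\mathcal H^{-1}k$, so Schauder theory gives no uniform pointwise bound for $Tk$. We obtain one from the one-sided bound on the Laplacian instead.

**Lemma 3.4.** *There are numbers $\delta'_\eta\to0$ as $\eta\to\infty$, independent of $\gamma$ and $\bar q$, such that*

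$$
\|Tk\|_s+\|Tk\|_{L^\infty(D_1)}\le\delta'_\eta\|k\|_s\qquad\text{for all }k\in L^s(\Omega).
$$

*Proof.* All constants in this proof are independent of $\eta$. By linearity we may assume $k\ge0$. Put $v=\mathcal H^{-1}k\ge0$ and $z=Uv$. The bound in $L^s$ follows from (3.7). Since $\nabla\bar u$ is bounded on $D_1$, it remains to estimate $\nabla z$ there.

(1) We have $v\in W^{2,s}_{\rm loc}$ and

$$
\varepsilon\Delta v\ge-k,\qquad\operatorname{div}\big(g(\bar\varphi)\mathbb Ce(z)+vM\big)=0,\qquad M=g'(\bar\varphi)\mathbb Ce(\bar u).
$$

The functions $g(\bar\varphi)$ and $M$ are uniformly bounded in $C^\nu_{\rm loc}$. Hence $\nabla z$ is locally Hölder continuous, with a norm that we do not need to control. For a fixed $p_2>2/\nu$, its local $L^{p_2}$ norms are at most $C\|v\|_\infty$.

Take a point of $D_1$ as the origin, and let $\ell_0=\frac12\operatorname{dist}(D_1,\partial\Omega)$. Freezing the coefficients at the origin gives

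$$
-\operatorname{div}\big(g(\bar\varphi(0))\mathbb Ce(z)\big)=\operatorname{div}F,\qquad|F-vM(0)|\le C|x|^\nu(|\nabla z|+v)
$$

for $|x|<\ell_0$. Let $\tilde z$ solve this system on $\mathbb R^2$, with $F$ extended by zero outside the disc.

The map $F\mapsto\nabla\tilde z$ is a Fourier multiplier whose symbol is smooth away from the origin and homogeneous of degree zero. By [22, Chapter III, Section 3.5], it is the sum of a constant matrix and a principal value convolution. In polar coordinates, the kernel of the latter, as seen from the origin, is $\mathcal K=|x|^{-2}\mathcal K_0(\vartheta)$, where $\mathcal K_0$ is smooth and has mean zero.

The difference $z-\tilde z$ solves the homogeneous system in the disc. Its gradient at the origin is therefore bounded by the $L^2$ norms of $\nabla z$ and $F$. Since $|x|^{\nu-2}\in L^{p_2'}_{\rm loc}$, we arrive at

$$
|\nabla z(0)|\le C\|v\|_\infty+C\Big|\,\mathrm{p.v.}\!\int_{|x|<\ell_0}\mathcal Kv\,dx\Big|.\tag{3.9}
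$$

(2) Since $\mathcal K_0$ has mean zero, there is a smooth periodic function $P(\vartheta)$ with $P''=\mathcal K_0$. Thus $P$ is bounded, and $\Delta P=\mathcal K$ away from the origin.

For $\ell\le\ell_0$, let $\zeta$ be a standard radial cutoff that equals one for $|x|\le\ell/2$ and vanishes for $|x|\ge\ell$. Then $\int|\Delta\zeta|\le C$ and $\nabla\zeta\cdot\nabla P=0$. We apply Green's formula to $\zeta P$ and $v$ outside a shrinking disc. As $P$ has no radial derivative, we get

$$
\mathrm{p.v.}\!\int\zeta\mathcal Kv\,dx=\int P\,(\zeta\Delta v-v\Delta\zeta)\,dx.
$$

This holds for smooth $v$, and by density for $v\in W^{2,s}_{\rm loc}$. From $|\Delta v|\le\Delta v+2k/\varepsilon$, we deduce

$$
\int\zeta|\Delta v|\,dx\le\int v\Delta\zeta\,dx+\frac2\varepsilon\int\zeta k\,dx\le C\|v\|_\infty+C\ell^{2-2/s}\|k\|_s.
$$

The part of the integral in (3.9) with the factor $1-\zeta$ is at most $C\log(2\ell_0/\ell)\|v\|_\infty$. With (3.7), we conclude that

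$$
|\nabla z(0)|\le C\big(\delta_\eta\log(2\ell_0/\ell)+\ell^{2-2/s}\big)\|k\|_s.
$$

Choosing first $\ell$ small and then $\eta$ large proves the claim. ∎

We can now construct one solution of the coupled system that dominates all adjoint states.

**Lemma 3.5.** *For every $\bar q\in Q_{\rm ad}$, there is $\mathbf w\in V\cap X$ with the following properties.*

1. *$\|\mathbf w\|_X\le C$, $w^\varphi\ge0$, and $\mathcal L\mathbf w=(0,1)$ in $D_1$.*
2. *For fixed $\gamma$, the map $\bar q\mapsto\mathbf w\in V$ is continuous for the weak topologies.*
3. *For $\mathbf k\in L^\infty(\Omega;\mathbb R^3)$, the solution $\mathbf z\in V$ of $\mathcal L\mathbf z=\mathbf k$ satisfies*

$$
\|\mathbf z\|_X\le C\|\mathbf k\|_\infty,\qquad|z^\varphi|\le C\|\mathbf k\|_\infty\,w^\varphi\quad\text{in }D_1.\tag{3.10}
$$

*Proof.* By Lemma 3.4, for large $\eta$ the operators $T$ on $L^s$ and $1_{D_1}T$ on $L^\infty$ have norm at most $1/3$.

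(1) The equation $k_w+1_{D_1}Tk_w=1$ has a unique solution in $L^\infty$. The Neumann series shows that $\frac12\le k_w\le\frac32$. We set $w^\varphi=\mathcal H^{-1}k_w$ and $w^u=Uw^\varphi$, and use (3.7) and (3.8).

(2) Let $\bar q_n\rightharpoonup\bar q$. The states converge in $X$, so $m$ converges uniformly for fixed $\gamma$. Along a subsequence, $k_w$ converges weakly-* in $L^\infty$, and $\mathbf w$ converges weakly in $W^{1,p}\times H^1$. We can pass to the limit in the linear equations that define them. Uniqueness of $k_w$ identifies the limit.

(3) Let $z_0$ solve $(g(\bar\varphi)\mathbb Ce(z_0),e(v^u))=(k^u,v^u)$ for all $v^u\in H^1_D$. Its norms in $W^{1,p}(\Omega)$ and $C^1(\overline D_1)$ are at most $C\|\mathbf k\|_\infty$. Let $k\in L^s$ solve $k+Tk=k^\varphi-Nz_0$. By (3.5) and (3.8),

$$
z^\varphi=\mathcal H^{-1}k,\qquad z^u=z_0+Uz^\varphi .
$$

Lemma 3.4 gives $\|k\|_s+\|k\|_{L^\infty(D_1)}\le C\|\mathbf k\|_\infty$, and the first estimate follows.

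Every $x_0\in\partial D_1$ is the center of a disc of fixed radius $\ell_1$ on which $m=0$ and $W(\bar u)\le C$. Since $\mathcal Hw^\varphi\ge\frac12$, comparison with a small multiple of $\ell_1^2-|x-x_0|^2$ gives $w^\varphi(x_0)\ge c$. For large $C$, the functions $C\|\mathbf k\|_\infty w^\varphi\pm z^\varphi$ are therefore nonnegative on $\partial D_1$ and are supersolutions for $\mathcal H$ in $D_1$. The maximum principle gives the second estimate. ∎

### 3.3. A Second Order Estimate for the Objective Functional

Let $x_j(q)=(G_\gamma(q),\mathbf e_j)$ be the Fourier coefficients of the state. The next result takes the place of the bounds on second derivatives in [11].

**Proposition 3.6.** *There are constants $b_0>0$ and $K\ge1$, independent of $\gamma$, with the following property. For every $\gamma<\infty$, there are weakly continuous functions $Y,y_1,y_2,\dots$ on $Q_{\rm ad}$ with $|y_j|\le b_j:=b_0j^{-r-2}$ such that*

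$$
\mathcal B(q,\bar q):=Y(q)-Y(\bar q)-\sum_jy_j(\bar q)\big(x_j(q)-x_j(\bar q)\big)
$$

*is positive for $q\ne\bar q$, and*

$$
f_{\gamma,\theta}(q)-f_{\gamma,\theta}(\bar q)-f_{\gamma,\theta}'(\bar q)(q-\bar q)\ge\frac\alpha4\|q-\bar q\|_\Gamma^2-K\mathcal B(q,\bar q)\tag{3.11}
$$

*for all $q,\bar q\in Q_{\rm ad}$ and $\theta\in\Theta$.*

*Proof.* (1) Subtracting the state equations gives

$$
\mathcal L\mathbf d=Bh-E-(0,\rho),\qquad\rho=\lambda-\bar\lambda-md^\varphi,\tag{3.12}
$$

where $E=A(\mathbf u)-A(\bar{\mathbf u})-A'(\bar{\mathbf u})\mathbf d$. The penalty is convex, so $0\le\rho\le3\gamma1_D(d^\varphi)^2$. A direct computation shows that

$$
\begin{aligned}
\langle E,\mathbf v\rangle={}&\big((g(\varphi)-g(\bar\varphi))\mathbb Ce(d^u)+(1-\kappa)(d^\varphi)^2\mathbb Ce(\bar u),\,e(v^u)\big)\\
&+\big(\varphi W(d^u)+2(1-\kappa)d^\varphi\,\mathbb Ce(\bar u):e(d^u),\,v^\varphi\big).
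\end{aligned}
$$

Hölder's inequality and the embedding $H^1\subset L^{p_1}$ give

$$
|\langle E,\mathbf v\rangle|\le C\|\mathbf v\|_X\|\mathbf d\|^2_{H^1(O)}.\tag{3.13}
$$

Here $O=\Omega$, and we may take $O=D_1$ if $\mathbf v$ is supported in $D_1$.

(2) Fix $\chi\in C_c^\infty(D_1)$ equal to one near $\overline D$. With $\mathbf w$ from Lemma 3.5, put

$$
\mathbf y_0=\mathcal L(\chi\mathbf w)-(0,\chi).
$$

This distribution is supported in a fixed compact subset of $D_1\setminus\overline D$. In that open set, $\mathbf w$ solves an elliptic system with constant right-hand side and uniformly smooth coefficients. Hence $\mathbf y_0$ is smooth, with all derivatives bounded independently of $\gamma$ and $\bar q$. In particular, $|(\mathbf y_0,\mathbf e_j)|\le Cj^{-r-2}$.

For a constant $\Lambda$ to be chosen, we define

$$
Y(q)=-(\chi,\varphi)+\Lambda|\mathbf u|_*^2,\qquad y_j(\bar q)=(\mathbf y_0,\mathbf e_j)+2\Lambda j^{-r-2}x_j(\bar q).
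$$

These functions are weakly continuous by Lemmas 3.1 and 3.5, and $y_j$ has the required bound. Parseval's identity, the symmetry of $\mathcal L$, and (3.12) give

$$
\mathcal B(q,\bar q)=-\langle\mathcal L\mathbf d,\chi\mathbf w\rangle+\Lambda|\mathbf d|_*^2=(\rho,w^\varphi)+\langle E,\chi\mathbf w\rangle+\Lambda|\mathbf d|_*^2.
$$

By (3.13) and (3.6), $|\langle E,\chi\mathbf w\rangle|\le C|\mathbf d|_*^2$. We can therefore choose $\Lambda$ independently of $\gamma$ so that

$$
\mathcal B(q,\bar q)\ge(\rho,w^\varphi)+|\mathbf d|_*^2.\tag{3.14}
$$

Both terms are nonnegative. The second is positive for $q\neq\bar q$, because $G_\gamma$ is injective.

(3) Let $\mathbf z$ solve the adjoint equation $\mathcal L\mathbf z=(\bar u-u_d,\beta(\bar\varphi-\varphi_d))-\theta$. Its right-hand side is uniformly bounded in $L^\infty$. Expanding the cost and using (3.12), we find

$$
\begin{aligned}
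f_{\gamma,\theta}(q)-f_{\gamma,\theta}(\bar q)={}&(\alpha\bar q+z^u,h)_\Gamma+\tfrac\alpha2\|h\|_\Gamma^2+\tfrac12\|d^u\|^2+\tfrac\beta2\|d^\varphi\|^2\\
&-\langle E,\mathbf z\rangle-(\rho,z^\varphi).
\end{aligned}
$$

For fixed $\gamma$, all terms after the first are $O(\|h\|_\Gamma^2)$, so the first term is $f'_{\gamma,\theta}(\bar q)h$. By (3.6), (3.10), and (3.13),

$$
|\langle E,\mathbf z\rangle|\le\tfrac\alpha4\|h\|_\Gamma^2+C|\mathbf d|_*^2,\qquad|(\rho,z^\varphi)|\le C(\rho,w^\varphi).
$$

Together with (3.14), this proves (3.11). ∎

## 4. Quadratic Growth and Second Order Conditions for the Optimal Control Problem

By weak lower semicontinuity, $f_{\gamma,\theta}$ attains its minimum on every nonempty closed convex subset of $Q_{\rm ad}$. The problem is nonconvex, so we also consider local solutions.

**Definition 4.1.** A control $\bar q\in Q_{\rm ad}$ is a *local minimizer* of $(\mathrm P^\gamma_\theta)$ if, for some $\delta>0$ and $\sigma\ge0$,

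$$
f_{\gamma,\theta}(q)\ge f_{\gamma,\theta}(\bar q)+\sigma\|q-\bar q\|_\Gamma^2\tag{4.1}
$$

holds for all $q\in Q_{\rm ad}$ with $\|q-\bar q\|_\Gamma\le\delta$. It satisfies the *quadratic growth condition* if one can take $\sigma>0$.

We prepare the main results with a volume inequality, first in $\mathbb R^n$. A set of pairs $(\theta,x)$ is called monotone if $(\theta-\tilde\theta)\cdot(x-\tilde x)\ge0$ for any two of its elements.

**Lemma 4.2.** *Let $M\subset\mathbb R^n\times\mathbb R^n$ be compact and monotone. Let $Z\in C^2(\mathbb R^n)$ be strongly convex with bounded Hessian. Then the Lebesgue measures satisfy*

$$
\big|\{\theta+\nabla Z(x):(\theta,x)\in M\}\big|\ge\big|\{\theta:(\theta,x)\in M\}\big|.
$$

*Proof.* Extend $M$ to a maximal monotone operator $x\mapsto\theta$. Its sum with $\nabla Z$ is maximal and strongly monotone. By Minty's theorem, this sum has a Lipschitz inverse $\tau\mapsto x(\tau)$ on all of $\mathbb R^n$, see [18, Chapter 12]. The Lipschitz map $\theta(\tau)=\tau-\nabla Z(x(\tau))$ sends the first set of the statement onto the second.

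At a point of differentiability, put $H=\nabla^2Z(x(\tau))$. For $v\in\mathbb R^n$ we have $v=\theta'v+Hx'v$, and monotonicity gives $\theta'v\cdot x'v\ge0$. Hence

$$
|H^{-1/2}v|^2=|H^{-1/2}\theta'v|^2+2\,\theta'v\cdot x'v+|H^{1/2}x'v|^2\ge|H^{-1/2}\theta'v|^2.
$$

Thus $|\det\theta'|\le1$, and the area formula gives the claim. ∎

Put $b=\sum_jb_j/a_j<\infty$. After enlarging $b_0$, we may assume $b\ge1$. For $t>-1/b$, let

$$
\Theta_t=\prod_j[-a_j-tb_j,\ a_j+tb_j].
$$

On $\Theta_{2K}$, let $\mu$ be the product of the measures $d\theta_j/(2a_j)$. This is a finite Borel measure that agrees with $\mathbb P$ on $\Theta=\Theta_0$. Since $\mu(\Theta_t)=\prod_j(1+tb_j/a_j)$ for $t\le2K$, we have

$$
\mu(\Theta_{-t})\ge1-tb\quad(0<t<1/b),\qquad\mu(\Theta_K)\le e^{Kb}.\tag{4.2}
$$

We equip $\Theta\times Q_{\rm ad}$ with the product of the cube topology and the weak topology, and denote the projection onto $\Theta$ by $\pi$. For fixed $\gamma<\infty$, a subset $\mathcal M$ is called monotone if the corresponding pairs $(\theta,x(q))$ are. With $y=(y_j)$ from Proposition 3.6, we put

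$$
\Psi_t(\theta,q)=\theta+t\,y(q).
$$

**Lemma 4.3.** *Let $\gamma<\infty$ and $0<t\le K$. If $\mathcal M\subset\Theta\times Q_{\rm ad}$ is monotone and a countable union of compact sets, then $\mu(\Psi_t\mathcal M)\ge\mu(\pi\mathcal M)$.*

*Proof.* By continuity of $\mu$ from below, we may assume that $\mathcal M$ is compact.

(1) We first approximate $y$ by gradients in finitely many variables. Let $(q_i)$ be dense in $Q_{\rm ad}$, and write $x^n=(x_1,\dots,x_n)$. For $x\in\mathbb R^n$ and $i\le n$, set

$$
l_i(x)=Y(q_i)+\sum_{j\le n}y_j(q_i)(x_j-x_j(q_i)),\qquad Z_n(x)=\frac1n\log\sum_{i\le n}e^{nl_i(x)}+\epsilon_n|x|^2 .
$$

Here $\epsilon_n>0$ is so small that $2\epsilon_n|x_j(q)|\le b_j/n$ for $j\le n$ and $q\in Q_{\rm ad}$. The function $Z_n$ is admissible in Lemma 4.2. Up to an error of at most $b_j/n$, the number $\partial_jZ_n(x^n(q))$ is a convex combination of the values $y_j(q_i)$, with weights proportional to $e^{nl_i(x^n(q))}$. In particular, its modulus is at most $2b_j$.

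Uniformly in $q$ and $i\le n$, we have

$$
l_i(x^n(q))=Y(q)-\mathcal B(q,q_i)+o(1),\qquad\min_{i\le n}\mathcal B(q,q_i)=o(1).
$$

For any $\delta>0$ and large $n$, the indices with $\mathcal B(q,q_i)\ge\delta$ therefore have total weight at most $ne^{-n\delta/2}$. The function $\mathcal B$ is continuous on a compact space and vanishes only on the diagonal. For the other indices, $y_j(q_i)$ is thus uniformly close to $y_j(q)$ when $\delta$ is small. Consequently, for every $j$,

$$
\partial_jZ_n(x^n(q))\to y_j(q)\quad\text{uniformly on }Q_{\rm ad}.\tag{4.3}
$$

(2) Let $\Psi^n(\theta,q)=\theta+t(\nabla Z_n(x^n(q)),0,0,\dots)\in\Theta_{2K}$. For fixed $(\theta_j)_{j>n}$, the first $n$ coordinates of $\theta$ and $x(q)$, with $(\theta,q)\in\mathcal M$, form a compact monotone set. Lemma 4.2 and Fubini's theorem give

$$
\mu(\Psi^n\mathcal M)\ge\mu(\pi\mathcal M).
$$

By (4.3), every open neighborhood of the compact set $\Psi_t\mathcal M$ in $\Theta_{2K}$ contains $\Psi^n\mathcal M$ for large $n$. The claim follows from the outer regularity of $\mu$. ∎

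For a nonempty closed convex set $\mathcal C\subset Q_{\rm ad}$, let $\mathcal G_\gamma(\mathcal C,\sigma)$ be the set of all $\theta\in\Theta$ for which some $\bar q\in\mathcal C$ satisfies (4.1) for every $q\in\mathcal C$. If $\sigma>0$, this $\bar q$ is the unique minimizer on $\mathcal C$. We can now state our first main result.

**Theorem 4.4.** *Let Assumptions 2.1 and 2.2 hold, and let $\theta$ be distributed as in (2.4). There is a constant $C$ such that*

$$
\mathbb P\big(\mathcal G_\gamma(\mathcal C,\sigma)\big)\ge1-C\sigma
$$

*for all $\gamma\in(0,\infty]$, all $\sigma>0$, and all nonempty closed convex $\mathcal C\subset Q_{\rm ad}$. In particular, almost surely $(\mathrm P^\infty_\theta)$ has a unique global minimizer, and (4.1) holds on all of $Q_{\rm ad}$ with some $\sigma>0$.*

*Proof.* The right-hand side of (4.1) is weakly lower semicontinuous in $\bar q$. The existence of a point $\bar q\in\mathcal C$ with (4.1) is therefore preserved under uniform convergence of the functionals. Hence $\mathcal G_\gamma(\mathcal C,\sigma)$ is closed. By (3.4), we also have, for any sequence $\gamma_n\to\infty$,

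$$
\limsup_n\mathcal G_{\gamma_n}(\mathcal C,\sigma)\subset\mathcal G_\infty(\mathcal C,\sigma).\tag{4.4}
$$

The probability of the set on the left is at least $\limsup_n\mathbb P(\mathcal G_{\gamma_n}(\mathcal C,\sigma))$. It thus suffices to consider $\gamma<\infty$.

Put $t=8K\sigma/\alpha$. We prove the lower bound $1-tb$, so we may assume $t<1/b\le K$. Let

$$
\mathcal M=\{(\tilde\theta,\bar q)\in\Theta_{-t}\times\mathcal C:\ \bar q\text{ minimizes }f_{\gamma,\tilde\theta}-tY\text{ on }\mathcal C\}.
$$

This set is compact, and $\pi\mathcal M=\Theta_{-t}$. Adding the minimality inequalities for two of its elements shows that it is monotone. By Lemma 4.3 and (4.2), the set $\Psi_t\mathcal M\subset\Theta$ has probability at least $1-tb$.

Let $\theta=\tilde\theta+ty(\bar q)$ with $(\tilde\theta,\bar q)\in\mathcal M$, and let $q\in\mathcal C$. Minimality gives

$$
f_{\gamma,\theta}(q)-f_{\gamma,\theta}(\bar q)\ge t\,\mathcal B(q,\bar q)\ge0.
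$$

Hence $\bar q$ minimizes $f_{\gamma,\theta}$ on $\mathcal C$, and $f_{\gamma,\theta}'(\bar q)(q-\bar q)\ge0$. Inserting both facts into (3.11), we obtain

$$
\Big(1+\frac Kt\Big)\big(f_{\gamma,\theta}(q)-f_{\gamma,\theta}(\bar q)\big)\ge\frac\alpha4\|q-\bar q\|_\Gamma^2.
$$

Since $1+K/t\le2K/t=\alpha/(4\sigma)$, this implies (4.1). Thus $\Psi_t\mathcal M\subset\mathcal G_\gamma(\mathcal C,\sigma)$. ∎

The same volume inequality also counts the local minimizers.

**Theorem 4.5.** *Under the hypotheses of Theorem 4.4, let $\gamma\in(0,\infty]$. Almost surely, every local minimizer of $(\mathrm P^\gamma_\theta)$ satisfies the quadratic growth condition. The number $n_\gamma(\theta)$ of local minimizers satisfies*

$$
\int_\Theta n_\gamma\,d\mathbb P\le e^{Kb},
$$

*with $K$ and $b$ independent of $\gamma$. In particular, $n_\gamma$ is almost surely finite.*

*Proof.* (1) Enumerate the closed $L^2$-balls with rational radii and centers in a countable norm-dense subset of $Q_{\rm ad}$. Let $\mathcal C_i'$ be the intersection of the $i$-th ball with $Q_{\rm ad}$. Let $\mathcal C_i$ be the corresponding intersection for the concentric ball of twice the radius. The sets

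$$
\mathcal M_i=\{(\theta,\bar q)\in\Theta\times\mathcal C_i':\ \bar q\text{ minimizes }f_{\gamma,\theta}\text{ on }\mathcal C_i\}
$$

are compact. A control $\bar q$ is a local minimizer for $\theta$ if and only if $(\theta,\bar q)\in\bigcup_i\mathcal M_i$.

By Theorem 4.4, for almost every $\theta$ and every $i$, there is $\sigma_i>0$ with $\theta\in\mathcal G_\gamma(\mathcal C_i,\sigma_i)$. This proves the first assertion. It also shows that each $\mathcal M_i$ contains at most one pair with first component $\theta$. With $\mathcal M_i'=\mathcal M_i\setminus\bigcup_{l<i}\mathcal M_l$, we therefore have

$$
n_\gamma=\sum_i1_{\pi\mathcal M_i'}\qquad\text{almost surely}.
$$

Each $\mathcal M_i'$ is a countable union of compact sets, so $n_\gamma$ is measurable.

(2) Let $\gamma<\infty$. We claim that $\Psi_K$ is injective on $\bigcup_i\mathcal M_i$. Let $(\theta,\bar q)$ belong to this set, and put $\tau=\theta+Ky(\bar q)$. The function

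$$
F_\tau(q)=f_{\gamma,0}(q)+KY(q)-\sum_j\tau_jx_j(q)
$$

depends on the pair only through $\tau$. By the first order condition and (3.11),

$$
F_\tau(q)-F_\tau(\bar q)=f_{\gamma,\theta}(q)-f_{\gamma,\theta}(\bar q)+K\mathcal B(q,\bar q)\ge\frac\alpha4\|q-\bar q\|_\Gamma^2
$$

for all $q\in Q_{\rm ad}$. Thus $\tau$ determines $\bar q$, and hence also $\theta=\tau-Ky(\bar q)$.

The sets $\Psi_K\mathcal M_i'$ are therefore disjoint subsets of $\Theta_K$. Each $\mathcal M_i'$ is monotone, so Lemma 4.3 and (4.2) give

$$
\int_\Theta n_\gamma\,d\mathbb P=\sum_i\mu(\pi\mathcal M_i')\le\sum_i\mu(\Psi_K\mathcal M_i')\le e^{Kb}.
$$

(3) Let $\bar q$ be a local minimizer of $(\mathrm P^\infty_\theta)$, with $\theta$ in the set of full measure from step (1). Choose $i$ such that $\bar q\in\mathcal C_i'$ minimizes $f_{\infty,\theta}$ on $\mathcal C_i$. Let $q_\gamma$ minimize $f_{\gamma,\theta}$ on $\mathcal C_i$. By (3.4),

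$$
\sigma_i\|q_\gamma-\bar q\|_\Gamma^2\le f_{\infty,\theta}(q_\gamma)-f_{\infty,\theta}(\bar q)\le C\gamma^{-1/3}.\tag{4.5}
$$

For large $\gamma$, the control $q_\gamma$ lies in the interior of the larger ball, so it is a local minimizer of $(\mathrm P^\gamma_\theta)$. Distinct controls $\bar q$ give distinct $q_\gamma$ for large $\gamma$. Hence $n_\infty\le\liminf_{l\to\infty}n_l$ almost surely, and Fatou's lemma completes the proof. ∎

We finally return to the sufficient condition of [11]. For $\gamma<\infty$, the implicit function theorem shows that $f_{\gamma,\theta}$ is twice continuously differentiable near each admissible control, as in [11, Proposition 3.3]. At a local minimizer $\bar q$, the cone of critical directions is

$$
\mathbf C(\bar q)=\{h\in Q:\ h\ge0\text{ where }\bar q=q_a,\ \ h\le0\text{ where }\bar q=q_b,\ \ f_{\gamma,\theta}'(\bar q)h=0\}.
$$

The coercive form of the SSC in [11, Assumption 4.5] reads

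$$
f_{\gamma,\theta}''(\bar q)[h,h]\ge2\sigma\|h\|_\Gamma^2\qquad\text{for all }h\in\mathbf C(\bar q).\tag{4.6}
$$

**Theorem 4.6.** *Let the hypotheses of Theorem 4.4 hold.*

1. *Let $\gamma<\infty$. Almost surely, every local minimizer of $(\mathrm P^\gamma_\theta)$ satisfies (4.6) for some $\sigma>0$. For a given $\sigma>0$, the global minimizer satisfies (4.6) with probability at least $1-C\sigma$, where $C$ is independent of $\gamma$.*
2. *Let $\gamma_n\to\infty$ be a given sequence. Almost surely, for every local minimizer $\bar q$ of $(\mathrm P^\infty_\theta)$ and all large $\gamma$, there are local minimizers $q_\gamma$ of $(\mathrm P^\gamma_\theta)$ with*
$$
\|q_\gamma-\bar q\|_\Gamma=O(\gamma^{-1/6}).
$$
*Along a subsequence of $(\gamma_n)$, they satisfy (4.6) and the quadratic growth condition with the same $\sigma>0$ and the same radius. These constants and the subsequence depend on $\theta$ and $\bar q$.*

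*Proof.* Suppose that (4.1) holds near $\bar q$. Then $\bar q$ is a local minimizer of $f_{\gamma,\theta}-\sigma\|\cdot-\bar q\|_\Gamma^2$, which has the same critical cone. At a local minimizer of a $C^2$ functional under box constraints, the second derivative is nonnegative on that cone, see [5] and [11, Theorem 4.4]. This gives (4.6). Part 1 now follows from Theorems 4.4 and 4.5.

For part 2, take $i$ and $q_\gamma$ as in step (3) of the previous proof. The rate is (4.5). By Theorem 4.4, the set $\limsup_n\mathcal G_{\gamma_n}(\mathcal C_i,\sigma)$ has probability at least $1-C\sigma$. Almost surely, for every $i$ there is therefore $\sigma>0$ such that $\theta\in\mathcal G_{\gamma_n}(\mathcal C_i,\sigma)$ for infinitely many $n$. For these $n$, the control $q_{\gamma_n}$ satisfies (4.1) on $\mathcal C_i$. For large $n$, this set contains all admissible controls within a fixed distance of $q_{\gamma_n}$. ∎

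**Remark 4.7.** Compactness of the control-to-state operator cannot replace Proposition 3.6. On $\ell^2$, consider $f(q)=\sum_j\phi_j(q_j)$ with $\phi_j(0)=\phi_j'(0)=0$. Let $\phi_j''$ alternate between $1/j$ and $2-1/j$ on the intervals between consecutive multiples of $\ell_j$, where $a_j/\ell_j\in\mathbb N$. The $j$-th partial derivative of $f-\frac12\|\cdot\|^2$ is bounded by $\ell_j$, which may decay as fast as we like. Nevertheless, the $j$-th coordinate of the minimizer of $f(q)-\theta\cdot q$ lies in an interval with $\phi_j''=1/j$ with probability $1/(2j)$. By the second Borel–Cantelli lemma, quadratic growth fails almost surely.

**Remark 4.8.** Our assumptions allow strict complementarity to fail on open sets. Let $\zeta\in C_c^\infty(D;[0,1])$ equal one on a disc. For a small force $q$, let $\mathbf u$ solve the unconstrained equations with the viscous term replaced by $\eta(1-\zeta)(\varphi-1)$, and set $\varphi^-=1-\zeta(1-\varphi)$. Then Assumption 2.1 holds with small $\xi$. The pair $\mathbf u$ solves $(\mathrm{EL}^\infty)$ with $\lambda=0$, although $\varphi=\varphi^-$ on the disc.

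**Remark 4.9.** The proofs use the perturbation of both components of the state. For $\beta=0$, the theorems concern the functional of [11] with a shifted $u_d$ and an arbitrarily small linear term in $\varphi$. We do not know whether perturbing $u_d$ alone suffices. The theorems also give no criterion for one prescribed target.

## References

[1] A. Ahmad Ali, K. Deckelnick, and M. Hinze, *Global minima for optimal control of the obstacle problem*, ESAIM Control Optim. Calc. Var. **26** (2020), Paper No. 64.

[2] L. Ambrosio and V. M. Tortorelli, *On the approximation of free discontinuity problems*, Boll. Un. Mat. Ital. B (7) **6** (1992), 105–123.

[3] B. Bourdin, G. A. Francfort, and J.-J. Marigo, *Numerical experiments in revisited brittle fracture*, J. Mech. Phys. Solids **48** (2000), 797–826.

[4] X. Cabré, *Nondivergent elliptic equations on manifolds with nonnegative curvature*, Comm. Pure Appl. Math. **50** (1997), 623–665.

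[5] E. Casas and F. Tröltzsch, *Second order analysis for optimal control problems: improving results expected from abstract theory*, SIAM J. Optim. **22** (2012), 261–279.

[6] C. Christof and G. Wachsmuth, *On second-order optimality conditions for optimal control problems governed by the obstacle problem*, Optimization **70** (2021), 2247–2287.

[7] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim. **26** (2016), 513–534.

[8] M. Giaquinta and L. Martinazzi, *An introduction to the regularity theory for elliptic systems, harmonic maps and minimal graphs*, 2nd ed., Edizioni della Normale, Pisa, 2012.

[9] K. Gröger, *A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations*, Math. Ann. **283** (1989), 679–687.

[10] A. Hehl, M. Mohammadi, I. Neitzel, and W. Wollner, *Optimizing fracture propagation using a phase-field approach*, in: Non-Smooth and Complementarity-Based Distributed Parameter Systems, Birkhäuser, Cham, 2022.

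[11] A. Hehl and I. Neitzel, *Second order optimality conditions for an optimal control problem governed by a regularized phase-field fracture propagation model*, Preprint SPP1962-157, 2021; published in Optimization **72**. Numbering refers to the preprint.

[12] R. Herzog, C. Meyer, and G. Wachsmuth, *Integrability of displacement and stresses in linear and nonlinear elasticity with mixed boundary conditions*, J. Math. Anal. Appl. **382** (2011), 802–813.

[13] H. Th. Jongen, J.-J. Rückmann, and V. Shikhman, *MPCC: critical point theory*, SIAM J. Optim. **20** (2009), 473–484.

[14] D. Khimin, M. C. Steinbach, and T. Wick, *Space-time formulation, discretization, and computational performance studies for phase-field fracture optimal control problems*, J. Comput. Phys. **470** (2022), 111554.

[15] K. Kunisch and D. Wachsmuth, *Sufficient optimality conditions and semi-smooth Newton methods for optimal control of stationary variational inequalities*, ESAIM Control Optim. Calc. Var. **18** (2012), 520–547.

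[16] I. Neitzel, T. Wick, and W. Wollner, *An optimal control problem governed by a regularized phase-field fracture propagation model*, SIAM J. Control Optim. **55** (2017), 2271–2288.

[17] I. Neitzel, T. Wick, and W. Wollner, *An optimal control problem governed by a regularized phase-field fracture propagation model. Part II: The regularization limit*, SIAM J. Control Optim. **57** (2019), 1672–1690.

[18] R. T. Rockafellar and R. J-B Wets, *Variational analysis*, Springer, Berlin, 1998.

[19] O. Savin, *Small perturbation solutions for elliptic equations*, Comm. Partial Differential Equations **32** (2007), 557–578.

[20] J. E. Spingarn and R. T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res. **4** (1979), 425–430.

[21] C. Stegall, *Optimization of functions on certain subsets of Banach spaces*, Math. Ann. **236** (1978), 171–176.

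[22] E. M. Stein, *Singular integrals and differentiability properties of functions*, Princeton University Press, 1970.

[23] M. E. Taylor, *Partial differential equations I: Basic theory*, 2nd ed., Springer, New York, 2011.
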